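# CERTIFYING CLUSTERINGS FROM THEIR COST DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask when a given solution to discrete $(k,z)$-clustering, which includes metric $k$-median and $k$-means, can be proved nearly optimal. A recent approximation scheme assumes that a few clusters of the unknown optimal solution carry almost all of its cost. We work instead with the cost distribution of the solution at hand, through an explicit functional $\Psi$. For fixed integer $z$, and up to an arbitrarily small constant error, we prove three bounds in every metric. A local optimum for sufficiently large constant-size swaps has relative error $\mathcal O(\Psi)$. A polynomial-time lower bound, valid on all instances, certifies an optimal clustering to within $\mathcal O(\Psi)$. The standard linear program has relative gap $\mathcal O(\Psi)$, unless deleting a bounded number of centers doubles the optimum. We give matching lower bounds on weighted instances in general metrics, when sufficiently many clusters contribute to $\Psi$. In particular, near-optimality of a clustering whose own costs are Zipfian with rational exponent $p$ can be verified in polynomial time for $p\ge1$, and is NP-hard to verify for $p<1$.

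## 1 INTRODUCTION

Clustering by $k$-median or $k$-means is a basic step in data analysis. Both objectives are cases of $(k,z)$-clustering, which asks for $k$ centers minimizing the sum of the $z$-th powers of the distances from the data to the centers. In the discrete version, the centers come from a given candidate set. Unless P=NP, the approximation threshold for metric $k$-median is $1+2/e$ (Jain et al., 2002; OpenAI, 2026), so a near-optimal guarantee has to use some structure in the data.

The paper *Clustering on Skewed Cost Distributions*, cited below as CSCD, finds such structure in the way the cost is shared among clusters. It gives a $(1+\varepsilon)$-approximation, in polynomial time for fixed $s$ and $\varepsilon$, when $s$ clusters of the optimal solution carry a $1-\varepsilon^{z+1}$ fraction of the cost. This covers Zipfian costs with exponent $p>1$.

However, the hypothesis concerns a solution that we cannot see. We can only see the cost distribution of a computed solution, and this is what the tables in CSCD report. Ben-David (2015) identifies this as a general weakness of clusterability assumptions. Unless the assumption can be tested, one cannot tell whether the guarantee applies to a given output. We review earlier work in Appendix A.

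This raises a question about the clustering that we actually hold. What does its cost distribution say about its distance from the optimum, and about our ability to bound that distance efficiently?

### 1.1 OUR CONTRIBUTIONS

Throughout, $z$ is a fixed positive integer, $n$ is the input length, and the metric is arbitrary. Consider a clustering of cost $\ell$ whose clusters carry fractions $\pi_1\ge\dots\ge\pi_k$ of that cost. Its *relative error* is $\delta=1-\mathrm{OPT}/\ell$. Define
$$\Psi_m(\pi)=\frac1m\sum_{i=1}^m\min\{1,m\pi_i\}^{1/z},\qquad \Psi_{\ge u}(\pi)=\max_{u\le m\le k}\Psi_m(\pi),$$
with $\Psi_{\ge u}=0$ if $u>k$. Equal costs give $\Psi_k=1$. In contrast, $\Psi_{\ge u}$ is small when the cost lies in far fewer than $u$ clusters, and also when it is spread evenly over many scales.

Our first result is a lower bound that is always valid and is nearly tight whenever some near-optimal clustering has small $\Psi$.

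**Theorem 1.1.** *Let $\varepsilon\in(0,\frac1{12}]$ and let $u\ge\varepsilon^{-4}$ be an integer. The deterministic algorithm* CERTIFY *runs in time $n^{\mathcal O(u/\varepsilon^z)}$ and returns a number $\mathrm{LB}\le\mathrm{OPT}$. Every clustering of the instance satisfies*
$$\ell-\mathrm{LB}\le\mathcal O\big(\Psi_{\ge u}(\pi)+\sqrt\delta+\varepsilon\big)\,\ell .$$

For a local optimum, the list of cluster costs is itself the certificate.

**Theorem 1.2.** *There is a constant $C=C(z)$ such that, for $\varepsilon,u$ as above and $t\ge Cu/\varepsilon^z$, every $t$-swap local optimum has $\delta=\mathcal O(\Psi_{\ge u}(\pi)+\varepsilon)$. Here $\pi$ is the cost distribution of the local optimum itself.*

Both results rest on a bound for the value $\mathrm{LP}$ of the standard linear relaxation. The *elbow width* of an instance is the smallest $m$ for which the optimum with $k-m$ centers exceeds $2\,\mathrm{OPT}$.

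**Theorem 1.3.** *In an instance of elbow width $m$, every clustering satisfies*
$$\ell-\mathrm{LP}\le\mathcal O\big(\Psi_m(\pi)+\sqrt\delta+m^{-1/4}\big)\,\ell .$$

The dependence on $\Psi$ is the right one, distribution by distribution.

**Theorem 1.4.** *There is a constant $C=C(z)$ with the following property. Let $\pi$ have positive rational entries, and suppose $m\Psi_m(\pi)\ge Ct$ for integers $m\le k$ and $t\ge1$. Among weighted instances in general metrics:*

*(a) Some instance of elbow width $\Theta(m)$ has an optimal clustering with distribution $\pi$ and has $\mathrm{LP}\le(1-\Omega(\Psi_m(\pi)))\,\mathrm{OPT}$.*

*(b) Some instance has a $t$-swap local optimum with distribution $\pi$ and $\delta=\Omega(\Psi_m(\pi))$.*

*(c) Suppose such a pair $(\pi,m)$ can be generated for every $t$ in time $\mathrm{poly}(t)$. Then, for clusterings with these distributions, it is NP-hard to distinguish $\delta=\Omega(\Psi_m(\pi))$ from $\delta=0$.*

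**Corollary 1.5.** *Fix a rational $p\ge0$ and consider clusterings whose own costs are Zipfian with exponent $p$.*

*If $p\ge1$, then for every $\varepsilon>0$ there are $\varepsilon'>0$ and $t$ such that $\delta\le\varepsilon'$ can be distinguished from $\delta>\varepsilon$ in polynomial time, and all such $t$-swap local optima have $\delta\le\varepsilon$.*

*If $p<1$, then for some $\varepsilon>0$ it is NP-hard to distinguish $\delta>\varepsilon$ from $\delta=0$, and no fixed swap size guarantees $\delta\le\varepsilon$.*

The boundary case $p=1$ is Zipf's original law. There $\max_m\Psi_m$ is $\Theta(\log\log k/\log k)$ for $k$-median and $\Theta(1/\sqrt{\log k})$ for $k$-means.

Finally, we make the hypothesis of CSCD testable in a gap sense. Call a clustering *$(s,1-\tau)$-skewed* if its $s$ costliest clusters carry at least a $1-\tau$ fraction of its cost. Clusterings need not assign each point to its nearest center.

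**Theorem 1.6.** *There is a constant $c=c(z)>0$ such that, given an integer $s\ge1$ and $\varepsilon\in(0,1)$, the deterministic algorithm* TESTSKEW *runs in time $n^{\mathrm{poly}(s/\varepsilon)}$ and does one of two things. It either returns an $(s,1-\varepsilon)$-skewed clustering with $\delta\le\varepsilon$, or correctly reports that no $(s,1-c\varepsilon^z)$-skewed clustering has $\delta\le c\varepsilon^2$.*

We do not claim that the running times or the terms $\sqrt\delta$ and $m^{-1/4}$ are optimal. We now outline the ideas. All proofs are in the appendix.

**The price of a center.** In an instance of elbow width $m$, a surplus center can be deleted at cost $\mathcal O(\lambda)$, where $\lambda=\mathrm{OPT}/m$. Conversely, all but $\mathcal O(m)$ centers of any constant-factor solution are well separated at the scale set by $\lambda$.

**Exchanging with a fractional solution.** We break an optimal LP solution into moves that open one center and close several of ours. A cluster of cost $\ell_j>\lambda$ is never closed, and we pay $\mathcal O(\lambda)$ to keep it. A cheaper cluster is moved in one piece, at a loss of $\mathcal O(\lambda(\ell_j/\lambda)^{1/z})$. The main step shows that each loss is incurred only in proportion to how much the LP disturbs that cluster. The total disturbance is $\mathcal O(m)$, so the losses add up to $\mathcal O(\Psi_m)\ell$.

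**Sampling a few moves.** We never round the whole LP solution. Sampling its moves at rate $\eta$ gains an amount linear in $\eta$, while conflicts cost only $\mathcal O(\eta^2)\ell$. A large gap would therefore produce a better integral solution. The remaining case, bounded elbow width, is handled by enumeration.

**One construction for all lower bounds.** We hide a coverage problem inside clusters of prescribed costs. Closing these clusters is profitable only if a few other centers jointly cover most of their points.

## 2 PRELIMINARIES

An instance consists of a metric $d$, a finite multiset $X$ with weights $w(x)\ge0$, a finite candidate set $T$, and an integer $2\le k\le|T|$. Numerical inputs to algorithms are rational. Let $\mathrm{Cost}(x,f)=w(x)d(x,f)^z$. For $P\subseteq T$ and $Y\subseteq X$, let $\mathrm{Cost}(Y,P)=\sum_{x\in Y}\min_{f\in P}\mathrm{Cost}(x,f)$ and $\mathrm{Cost}(P)=\mathrm{Cost}(X,P)$.

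Let $\mathrm{OPT}_i$ be the optimum with $i$ centers, with $\mathrm{OPT}_0=\infty$. We assume $\mathrm{OPT}=\mathrm{OPT}_k>0$, since any constant-factor algorithm solves the other case. The standard relaxation is
$$\mathrm{LP}=\min\Big\{\sum_{x,f}\mathrm{Cost}(x,f)\,y_{xf}\ :\ \sum_fy_{xf}=1,\ \ 0\le y_{xf}\le y_f,\ \ \sum_fy_f\le k\Big\}.$$

**Definition 2.1** (Clustering). *A clustering is a set $L\subseteq T$ of $k$ centers with a partition $(N_j)_{j\in L}$ of $X$. For $x\in N_j$, write $a_x=\mathrm{Cost}(x,j)$. Let $\ell_j=\sum_{x\in N_j}a_x$ and $\ell=\sum_j\ell_j$. The cost distribution $\pi$ lists the numbers $\ell_j/\ell$ in nonincreasing order. We also write*
$$D_j=d(j,L\setminus\{j\}),\qquad r_j=w(N_j)D_j^z .$$

When only $L$ is specified, we use a nearest-center partition. The set $L$ is a *$t$-swap local optimum* if $\mathrm{Cost}(P)\ge\mathrm{Cost}(L)$ whenever $|P|\le k$ and $|P\setminus L|\le t$.

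**Fact 2.2** (Arya et al., 2001; Gupta & Tangwongsan, 2008). *There is a constant $\alpha=\alpha(z)\ge2$ such that every $1$-swap local optimum costs at most $\alpha\,\mathrm{OPT}$, and a solution of cost at most $\alpha\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

**Definition 2.3** (Zipfian distribution). *Fix $K\ge2$. A cost distribution is Zipfian with exponent $p$ if each $\pi_i$ is within a factor $K$ of $i^{-p}/\sum_{j\le k}j^{-p}$.*

Hidden constants depend only on $z$, except that they may depend on $p$ and $K$ in statements about Zipfian distributions.

**Lemma 2.4.** *An $(s,1-\tau)$-skewed clustering has $\Psi_m\le s/m+\tau^{1/z}$. For Zipfian distributions:*

- *If $p\ge1$, then $\Psi_{\ge u}\to0$ as $u\to\infty$, uniformly in $k$.*
- *If $p=1$ and $k$ is large, then $\Psi_k$ and $\max_m\Psi_m$ are both $\Theta(\log\log k/\log k)$ for $z=1$, and both $\Theta((\log k)^{-1/z})$ for $z\ge2$.*
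- *If $p<1$, then $\Psi_k=\Omega(1)$.*

## 3 THE LINEAR RELAXATION ON SKEWED CLUSTERINGS

In this section, $m$ is the elbow width, and we fix a clustering with $\ell\le\alpha\,\mathrm{OPT}$.

### 3.1 THE PRICE OF A CENTER

Let
$$\lambda=\mathrm{OPT}/m,\qquad\Lambda=3^z(\alpha+2)\lambda,\qquad\Phi(P)=\mathrm{Cost}(P)+\Lambda\,(|P|-k)_+ .$$
We call a center $j\in L$ *crowded* if $r_j\le6^{-z}\lambda$.

**Lemma 3.1.** *(a) Every $P\subseteq T$ with $\mathrm{Cost}(P)\le\alpha\,\mathrm{OPT}$ has a subset of at most $k$ centers of cost at most $\Phi(P)$. (b) Only $\mathcal O(m)$ centers are crowded.*

### 3.2 FRACTIONAL EXCHANGE

Take a rational optimal LP solution with common denominator $Q$, and make $Qy_f$ copies of each candidate $f$. Let $\mu$ give each copy mass $1/Q$, so that the total mass is at most $k$. For $v\in X\cup L$, let $F_v$ consist of the $Q$ copies nearest to $v$, with ties broken arbitrarily. Put
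$$b_x=\int_{F_x}\mathrm{Cost}(x,f)\,d\mu,\qquad b(N_j)=\sum_{x\in N_j}b_x .$$
Then $\sum_xb_x=\mathrm{LP}$. The centers that we never close form the set
$$H=\{j\in L:\ \ell_j>\lambda\ \text{ or }\ b(N_j)>\lambda+\Lambda\}.$$

A *move* $(f,R,Y)$ opens $f$, closes $R\subseteq L$, and sends to $f$ a set of points $Y\supseteq\bigcup_{j\in R}N_j$. Its *value* is $\Delta=\sum_{x\in Y}(\mathrm{Cost}(x,f)-a_x)$. Each copy $f$ defines a move, of value $\Delta_f$, by
$$R_f=\{j\notin H:f\in F_j\},\qquad Y_f=\bigcup_{j\in R_f}N_j\ \cup\ \{x:f\in F_x,\ \mathrm{Cost}(x,f)<a_x\}.$$
We separate the single swaps from the other moves:
$$V_0=\int_{|R_f|=1}\Delta_f\,d\mu,\qquad V_1=\int_{|R_f|\ne1}\Delta_f\,d\mu+\Lambda|H| .$$

**Lemma 3.2.** $V_0+V_1\le\mathrm{LP}-\ell+\mathcal O(\Psi_m(\pi))\,\ell$.

### 3.3 SAMPLING THE MOVES

A sufficiently negative $V_0$ or $V_1$ yields an improvement.

**Lemma 3.3.** *For every $\eta\in(0,1]$ and integer $g\ge1$, there are random sets $P_0,P_1\subseteq T$ with $|P_0|\le k$ such that*
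$$\mathbb E\,\mathrm{Cost}(P_0)\le\ell+\eta V_0+2\eta^2\ell,$$
$$\mathbb E\,\Phi(P_1)\le\ell+\eta V_1+\eta\ell\cdot\mathcal O\Big(\eta+\frac1g+\sqrt{\frac g{\eta m}}\Big),$$
*and $\mathbb E|P_1\setminus L|^2=\mathcal O(\eta m+\eta^2m^2)$.*

## 4 CERTIFICATES FOR ARBITRARY DATASETS

### 4.1 SEPARATED SOLUTIONS

Theorem 1.3 says little when the elbow width is bounded. Call a set $L$ of $k$ centers *$q$-separated* if at most $q$ of its centers have $r_j\le\ell/q$. This condition is easy to check. By Lemma 3.1(b), there is a constant $C_0=C_0(z)$ such that
$$\mathrm{Cost}(L)\le\alpha\,\mathrm{OPT}\ \text{ and elbow width at most }u\quad\Longrightarrow\quad L\text{ is }C_0u\text{-separated}.\tag{1}$$
Let $I_j=\{x\in X:d(x,j)\le D_j/5\}$, and note that $I_j\subseteq N_j$.

**Lemma 4.1.** *Let $L$ be $q$-separated, let $O$ be an optimal set of $k$ centers, and let $\varepsilon\in(0,\frac1{12}]$. There are a set $J\subseteq L$ with $|L\setminus J|\le2^{z+2}q/\varepsilon^z$ and distinct centers $o_j\in O$ with $d(j,o_j)\le\varepsilon D_j$, for $j\in J$, with the following property. If $P$ is obtained from $O$ by replacing each $o_j$ with any $f_j\in T$ such that $d(j,f_j)\le\varepsilon D_j$, then*
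$$\mathrm{Cost}(P)\le(1+20\varepsilon)^z\,\mathrm{OPT}+\sum_{j\in J}\big(\mathrm{Cost}(I_j,f_j)-\mathrm{Cost}(I_j,o_j)\big).$$

---

**Algorithm 1** CERTIFY$(\varepsilon,u)$

**Require:** An instance, precision $\varepsilon$, threshold $u$
**Ensure:** A lower bound on $\mathrm{OPT}$

1. Compute $L$ with $\mathrm{Cost}(L)\le\alpha\,\mathrm{OPT}$, and set $q\leftarrow C_0u$.
2. If $L$ is not $q$-separated, **return** $\mathrm{LP}$.
3. For each $j\in L$, let $f_j$ minimize $\mathrm{Cost}(I_j,f)$ over $f\in T$ with $d(j,f)\le\varepsilon D_j$.
4. Let $M$ be the least cost of a set of at most $k$ centers obtained from $\{f_j:j\in L\}$ by at most $2^{z+2}q/\varepsilon^z$ deletions and at most as many insertions.
5. **Return** $M/(1+20\varepsilon)^z$.

---

**Continuous $k$-means.** In Euclidean space of any dimension, let $T$ contain the centers of a given clustering and the means of all multisets of $\lceil1/\varepsilon\rceil$ data points. Restricting to $T$ raises the optimum by a factor of at most $1+\varepsilon$ (Inaba et al., 1994). Hence $\mathrm{LB}/(1+\varepsilon)$ bounds the continuous optimum from below and satisfies the inequality of Theorem 1.1 for the given clustering. The exponent of the running time grows by a factor $\mathcal O(1/\varepsilon)$.

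### 4.2 TESTING SKEWNESS

As in CSCD, we guess the heavy centers and run local search on the others. We also halve the cost of using a heavy center. This forces the output itself to be skewed when the guess is right.

---

**Algorithm 2** TESTSKEW$(s,\varepsilon)$

**Require:** An instance, skewness parameter $s<k$, precision $\varepsilon$
**Ensure:** A certified skewed clustering, or a rejection

1. Set $\gamma\leftarrow c_0\varepsilon$ for a small constant $c_0=c_0(z)$.
2. Set $\mathrm{LB}\leftarrow$ CERTIFY$(\gamma,\lceil s/\gamma+\gamma^{-4}\rceil)$.
3. For each $A\subseteq T$ with $|A|=s$:
   - Define $G(B)=\sum_x\min\{\frac12\mathrm{Cost}(x,A),\mathrm{Cost}(x,B)\}$.
   - Start from any $B\subseteq T\setminus A$ of size $k-s$. While a swap of at most $\lceil1/\gamma\rceil$ centers takes $G$ below $(1-\gamma/k)G(B)$, perform it.
   - Send each point to its nearest center in $A$ or in $B$, according to which term attains the minimum in $G$. Let $\ell'$ be the true cost.
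   - If this clustering is $(s,1-\varepsilon)$-skewed and $\mathrm{LB}\ge(1-\varepsilon)\ell'$, **return** it.
4. **Reject.**

---

## 5 LOWER BOUNDS FOR A PRESCRIBED COST DISTRIBUTION

Fix $\pi$ and $m$ as in Theorem 1.4, and a nonempty family $\mathcal S$ of subsets of a nonempty universe $U$. For $j\le m$, let $\rho_j$ be the largest power of two not exceeding $\min\{1,m\pi_j\}^{1/z}$. Define
$$A_j=\tfrac13(4+\rho_j)^z+\tfrac23(4-\rho_j)^z-\rho_j^z,\qquad\lambda_0=\Big(\frac m{1-2^{-z}}+\sum_{j\le m}\frac{\rho_j^z}{A_j}\Big)^{-1},\qquad W_j=\frac{\lambda_0}{A_j},$$
$$\beta_j=W_j\big((4+\rho_j)^z-(4-\rho_j)^z\big),\qquad\beta=\sum_{j\le m}\beta_j .$$
Put $\pi'_j=\pi_j-W_j\rho_j^z$ for $j\le m$, and $\pi_j'=\pi_j$ otherwise. Let $\Gamma\ge8$ be the least power of two with $(1+6/\Gamma)^z\le1+\beta/24$. None of these numbers depends on the set system.

The candidates are $c_1,\dots,c_k$, the sets $S\in\mathcal S$, and *spares* $f_1,\dots,f_m$. The metric is the shortest-path metric of a graph with three kinds of data points:

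- **Core points** $x_{j,e}$, for $j\le m$ and $e\in U$, have weight $W_j/|U|$. Each has an edge of length $\rho_j$ to $c_j$. It also has an edge to every $S$, of length $4-\rho_j$ if $e\in S$ and $4+\rho_j$ otherwise.
- **Far points** $x'_{i,j}$, for $i\le m$ and $j\le k$, have weight $\pi'_j/(m(2\Gamma)^z)$. Each has an edge of length $2\Gamma$ to $c_j$ and an edge of length $\Gamma$ to $f_i$.
- **Anchors** of weight $1$ are located at $c_j$ for $j>m$.

**Lemma 5.1.** *The weights are positive, $\lambda_0=\Theta(1/m)$, $\beta=\Theta(\Psi_m(\pi))$, and $\beta\le3m\lambda_0\le3$. The set $L=\{c_1,\dots,c_k\}$ has cost $1$ and cost distribution $\pi$. Moreover:*

*(i) If $|P|\le k$ and $P$ contains exactly $a$ sets, which cover a fraction $\varphi$ of $U$, then*
$$\mathrm{Cost}(P)\ge\min\big\{2,\ 1+a\lambda_0-(\varphi-\tfrac23)_+\beta\big\}.$$

*(ii) Let $h\le\beta/(4\lambda_0)$ be an integer. If $U$ has a cover of size $h$, then $\mathrm{OPT}\le1-\beta/24$. If it has a fractional cover of size $h$, then $\mathrm{LP}\le1-\beta/24$.*

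## REFERENCES

Anonymous (CSCD). Clustering on skewed cost distributions. Manuscript.

V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. STOC, 2001.

P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. FOCS, 2010.

P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward. Relax, no need to round: integrality of clustering formulations. ITCS, 2015.

S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.

R.-D. Buhai et al. A better-than-2 approximation for $k$-median, Part II: Stable instances. arXiv:2610.17172, 2026.

J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

M. Charikar and S. Guha. Improved combinatorial algorithms for the facility location and $k$-median problems. FOCS, 1999.

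M. Chrobak, C. Kenyon, and N. Young. The reverse greedy algorithm for the metric $k$-median problem. Information Processing Letters, 2006.

V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. FOCS, 2017.

A. De Rosa, A. Khajavirad, and Y. Wang. On the power of linear programming for K-means clustering. arXiv:2402.01061, 2024.

U. Feige. A threshold of $\ln n$ for approximating set cover. Journal of the ACM, 1998.

S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. Journal of Algorithms, 1999.

A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG, 1994.

K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. STOC, 2002.

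S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. STOC, 2013.

M. Meilă. How to tell when a clustering is (approximately) correct using convex relaxations. NeurIPS, 2018.

OpenAI. The approximation threshold for metric $k$-median. Preprint, 2026.

## A RELATED WORK

We discuss skewed instances first, then certificates, and then the techniques on which our proofs draw.

**Skewed and stable instances.** The notions of skewed and Zipfian cluster costs come from CSCD, as does the search in Algorithm 2. Awasthi et al. (2010) and Cohen-Addad & Schwiegelshohn (2017) give approximation schemes for stable instances, such as those where losing one center raises the optimum by a constant factor. Lemma 4.1 follows their idea that all but boundedly many clusters can then be matched. These results assume a property of the optimum.

**Certificates from convex relaxations.** The standard $k$-median LP has integrality gap at least $2$ (Jain et al., 2002). Awasthi et al. (2015) and De Rosa et al. (2024) prove that linear relaxations are exact under separation or proximity conditions. Meilă (2018) certifies that all good clusterings are close to a given one. Our bounds concern the cost, and allow overlapping clusters and many very different near-optimal solutions.

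**Local search.** The test swaps in Appendix D.4 are those of Arya et al. (2001) and Gupta & Tangwongsan (2008), used as in CSCD. Moves that open one center and close many appear in Charikar & Guha (1999). Closest to Theorem 1.2 is the work of Buhai et al. (2026). They show that a $k$-median local optimum nearly matches any competitor whose clusters do not cross its own. Lemma 3.2 can be read as bounding the loss from uncrossing a fractional competitor in terms of our own cluster costs.

**Rounding and hardness.** Treating balanced and unbalanced moves separately, and cutting large moves into batches, also appear in the rounding algorithm of Byrka et al. (2026). The projection in Lemma C.1 is the one used by Chrobak et al. (2006). Li & Svensson (2013) showed how enumeration can compensate for a bounded number of surplus centers. Reductions from covering to clustering go back to Guha & Khuller (1999) and Jain et al. (2002).

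## B SKEWED AND ZIPFIAN DISTRIBUTIONS

*Proof of Lemma 2.4.* The first $s$ terms contribute at most $s/m$ to $\Psi_m$. By Jensen's inequality, the others contribute at most $(\sum_{i>s}\pi_i)^{1/z}\le\tau^{1/z}$.

For $p>1$, the distribution is $(s,1-\mathcal O(s^{1-p}))$-skewed for every $s$. Taking $s=\lceil\sqrt u\rceil$ shows that $\Psi_{\ge u}\to0$.

For $p=1$, we have $\pi_i=\Theta(1/(i\log k))$. Up to constant factors, $\Psi_m$ is therefore the right-endpoint Riemann sum, with $m$ intervals, for
$$I=\int_0^1\min\{1,1/(v\log k)\}^{1/z}\,dv .$$
The integrand is nonincreasing, so this sum lies in $[I-1/m,\,I]$. The integral is $\Theta(\log\log k/\log k)$ for $z=1$ and $\Theta((\log k)^{-1/z})$ for $z\ge2$. Since $\Psi_{\ge u}=0$ for $k<u$, the convergence is uniform.

For $p<1$, we have $\Psi_k\ge(k\pi_k)^{1/z}=\Omega(1)$. $\square$

## C THE LINEAR RELAXATION

We prove Lemmas 3.1–3.3 and then Theorem 1.3.

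### C.1 DELETING CENTERS

**Lemma C.1.** *Let $P,Z\subseteq T$ be nonempty, and let $1\le e\le|P|-|Z|$. One can delete $e$ centers from $P$ while raising its cost by at most*
$$\frac{3^ze}{|P|-|Z|}\big(\mathrm{Cost}(P)+\mathrm{Cost}(Z)\big).$$

*Proof.* Let $Z'\subseteq P$ consist of one nearest point of $P$ for each point of $Z$. Then $d(x,Z')\le2d(x,Z)+d(x,P)$, so $\mathrm{Cost}(Z')\le3^z(\mathrm{Cost}(P)+\mathrm{Cost}(Z))$. Delete a uniformly random $e$-subset of $P\setminus Z'$. A point loses its nearest center with probability at most $e/(|P|-|Z|)$, and it can then use $Z'$. $\square$

*Proof of Lemma 3.1.* (a) We may assume $e=|P|-k\ge1$. Let $Z$ be optimal with $k-m+1$ centers. Then $\mathrm{Cost}(Z)\le2\,\mathrm{OPT}$ and $|P|-|Z|=e+m-1\ge\max\{e,m\}$. Lemma C.1 gives the claim.

(b) Join each center of $L$ to one nearest other center. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colorable. Hence some independent set $J$ consists of at least a third of the crowded centers. We may assume $|J|\ge m$.

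Send each $N_j$, $j\in J$, to the neighbor chosen for $j$. This shows that $Z=L\setminus J$ has cost at most $2^{z-1}(\ell+6^{-z}\lambda|J|)$. Lemma C.1, applied to an optimal $P$ with $e=m$, gives
$$2\,\mathrm{OPT}<\mathrm{OPT}_{k-m}\le\mathrm{OPT}+\frac{3^zm}{|J|}\big(\mathrm{OPT}+2^{z-1}\ell\big)+\frac{\mathrm{OPT}}2 .$$
Since $\ell\le\alpha\,\mathrm{OPT}$, this forces $|J|=\mathcal O(m)$. $\square$

### C.2 THE EXCHANGE INEQUALITY

Let $B_j$ be the set of copies at distance less than $D_j/2$ from $j$. These sets are disjoint. Define
$$h_j=w(N_j)\int_{F_j}d(j,f)^z\,d\mu,\qquad\theta_j=\mu(F_j\setminus B_j),\qquad\sigma_j=\mu(B_j\setminus F_j).$$

**Lemma C.2.** *We have $h_j\le2^{z-1}(\ell_j+b(N_j))$, $\ \sum_j\sigma_j\le\sum_j\theta_j=\mathcal O(m)$, and $|H|=\mathcal O(m)$.*

*Proof.* For $x\in N_j$, the choice of $F_j$ gives
$$\int_{F_j}d(j,f)^z\,d\mu\le\int_{F_x}d(j,f)^z\,d\mu\le2^{z-1}\Big(d(x,j)^z+\int_{F_x}d(x,f)^z\,d\mu\Big).$$
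Multiplying by $w(x)$ and summing proves the first claim. In particular, $\sum_jh_j=\mathcal O(m\lambda)$.

Next, $\mu(B_j)=1-\theta_j+\sigma_j$ and $\sum_j\mu(B_j)\le k$, so $\sum_j\sigma_j\le\sum_j\theta_j$. Also $h_j\ge2^{-z}\theta_jr_j$, so $\theta_j=\mathcal O(h_j/\lambda)$ unless $j$ is crowded. The $\mathcal O(m)$ crowded centers have $\theta_j\le1$. Finally, $|H|\le(\ell+\mathrm{LP})/\lambda$. $\square$

*Proof of Lemma 3.2.* Define the error of a point and of a cluster by
$$e_x=\int_{\{f:\,x\in Y_f\}}(\mathrm{Cost}(x,f)-a_x)\,d\mu-(b_x-a_x),\qquad E_j=\sum_{x\in N_j}e_x+\Lambda\,\mathbf 1[j\in H].$$
Then $V_0+V_1=\mathrm{LP}-\ell+\sum_jE_j$. Put
$$\psi_j=\min\{1,\ell_j/\lambda\}^{1/z},\qquad v_j=\min\Big\{1,\ \frac{\ell_j+b(N_j)}\lambda+\sigma_j+\mathbf 1[j\text{ is crowded}]\Big\}.$$
We claim that
$$E_j\le\mathcal O(\lambda\psi_jv_j).\tag{2}$$

We first check that (2) suffices. Since $\lambda\ge\ell/(\alpha m)$, the $m$ largest values of $\psi_j$ sum to at most $\alpha m\Psi_m$. Every other value is therefore at most $\alpha\Psi_m$. We have $v_j\le1$, and $\sum_jv_j=\mathcal O(m)$ by Lemmas 3.1(b) and C.2. Hence $\sum_j\lambda\psi_jv_j=\mathcal O(\lambda m\Psi_m)=\mathcal O(\Psi_m)\ell$.

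**Centers in $H$.** For $x\in N_j$, the integral in $e_x$ equals $\int_{F_x}\min\{0,\mathrm{Cost}(x,f)-a_x\}\,d\mu$. This is at most $0$ and at most $b_x-a_x$. Thus $E_j\le\min\{0,\ell_j-b(N_j)\}+\Lambda$. If $\ell_j>\lambda$, then $\psi_j=v_j=1$ and (2) holds. Otherwise $b(N_j)>\lambda+\Lambda$, and $E_j\le0$.

**Centers outside $H$.** Now $\ell_j=\psi_j^z\lambda$ and $\ell_j+b(N_j)=\mathcal O(\lambda)$. Lemma C.2 gives
$$\ell_j+h_j=\mathcal O(\lambda v_j).\tag{3}$$
For $x\in N_j$, the sets $F_j\setminus F_x$ and $F_x\setminus F_j$ have equal mass, and so
$$e_x=\int_{F_j\setminus F_x}\mathrm{Cost}(x,f)\,d\mu-\int_{F_x\setminus F_j}\max\{a_x,\mathrm{Cost}(x,f')\}\,d\mu .$$
Pair the copies $f$ in the first set with the copies $f'$ in the second. Write $\rho=d(x,j)$ and $\xi=d(j,f)$. Since $d(j,f')\ge\xi$, we have
$$d(x,f)\le\rho+\xi,\qquad\max\{\rho,d(x,f')\}\ge\max\{\rho,\xi-\rho\}.$$
The two right-hand sides differ by $\min\{\xi,2\rho\}$. Their $z$-th powers therefore differ by $\mathcal O(\phi)$, where
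$$\phi=\min\{\rho,\xi\}\max\{\rho,\xi\}^{z-1}.$$

Give $N_j\times F_j$ the product measure $w\otimes\mu$, under which $\int\rho^z=\ell_j$ and $\int\xi^z=h_j$. We have shown that $E_j\le\mathcal O(\int_{\mathcal E}\phi)$, where $\mathcal E=\{(x,f)\in N_j\times F_j:f\notin F_x\}$. For any $\mathcal E'\subseteq\mathcal E$, Hölder's inequality gives
$$\int_{\mathcal E'}\phi\le\Big(\int_{\mathcal E'}\rho^z\Big)^{1/z}(\ell_j+h_j)^{1-1/z}.\tag{4}$$
If $v_j=1$, then (3) and (4) with $\mathcal E'=\mathcal E$ prove (2). So assume $v_j<1$. Then $j$ is not crowded and $\sigma_j\le v_j$.

Let $\mathcal E'$ consist of the pairs in $\mathcal E$ with $\max\{\rho,\xi\}<D_j/6$. For such a pair, $f\notin F_x$ implies that every copy in $F_x$ is within $d(x,f)<D_j/3$ of $x$. Hence $F_x\subseteq B_j$, and
$$\mu(F_j\setminus F_x)=\mu(F_x\setminus F_j)\le\sigma_j .$$
It follows that $\int_{\mathcal E'}\rho^z\le\sigma_j\ell_j\le\psi_j^z\lambda v_j$. By (3) and (4), $\int_{\mathcal E'}\phi=\mathcal O(\lambda\psi_jv_j)$.

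On $\mathcal E\setminus\mathcal E'$, we have $\phi\le6(\rho\xi^z+\xi\rho^z)/D_j$. We integrate this bound over all of $N_j\times F_j$. The product structure and Jensen's inequality give
$$\int\rho\xi^z\le\Big(\frac{\ell_j}{w(N_j)}\Big)^{1/z}h_j,\qquad\int\xi\rho^z\le\Big(\frac{h_j}{w(N_j)}\Big)^{1/z}\ell_j .$$
Therefore
$$\int_{\mathcal E\setminus\mathcal E'}\phi\le6\Big(\frac{\ell_j}{r_j}\Big)^{1/z}\big(h_j+h_j^{1/z}\ell_j^{1-1/z}\big)=\mathcal O(\lambda\psi_jv_j),$$
by $r_j>6^{-z}\lambda$ and (3). This proves (2). $\square$

### C.3 SAMPLING

*Proof of Lemma 3.3.* Given a collection of moves, let $P$ be obtained from $L$ by first closing all their sets $R$ and then opening all their centers $f$. Let $n_x$ count the moves with $x\in Y$, and let $n'_j$ count those with $j\in R$. Then
$$\mathrm{Cost}(P)\le\ell+\sum\Delta+\sum_xa_x\binom{n_x}2,\qquad|P|\le k+\sum(1-|R|)+\sum_j\binom{n'_j}2,\tag{5}$$
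where the unindexed sums run over the collection. Indeed, a point with $n_x=0$ keeps its center. Any other point pays at most the sum of its costs at the $n_x$ new centers, and $n_x-1\le\binom{n_x}2$. The second bound corrects in the same way for centers closed more than once.

Give the move of each copy mass $1/Q$. Each point lies in $Y$ for moves of total mass at most $2$. Each center lies in $R$ for moves of total mass at most $1$.

**Single swaps.** Independently for each $j$, choose at most one move with $R=\{j\}$, each with probability $\eta/Q$. Let $P_0$ be the result, so that $|P_0|\le k$. Two distinct moves are both chosen with probability at most $(\eta/Q)^2$. Thus $\mathbb E\binom{n_x}2\le2\eta^2$, and (5) gives the bound on $P_0$.

**Other moves.** Take the moves with $|R_f|\ne1$. Cut each one with $|R_f|>g$ into $\lceil|R_f|/g\rceil$ moves that open $f$ and close at most $g$ centers. Each piece takes the clusters of the centers it closes, and the first piece also takes the rest of $Y_f$. This changes neither the total value nor the two mass bounds above. Call the resulting family $\mathcal M$.

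A copy lies in at most one $B_j$. So if $|R_f|\ge2$, then $f\in F_j\setminus B_j$ for at least half of the centers $j\in R_f$. Also, $\int(1-|R_f|)\,d\mu\le k-(k-|H|)=|H|$, and single swaps contribute nothing to this integral. Cutting a move adds at most $|R_f|/g$ pieces. Lemma C.2 now gives
$$\frac1Q\sum_{\mathcal M}|R|=\mathcal O(m),\qquad\frac1Q\sum_{\mathcal M}(1-|R|)\le|H|+\mathcal O(m/g),\qquad\frac{|\mathcal M|}Q=\mathcal O(m).\tag{6}$$

Choose each move of $\mathcal M$ independently with probability $\eta/Q$, and let $P_1$ be the result. Again $\mathbb E\binom{n_x}2\le2\eta^2$. Since $\mathbb En'_j\le\eta$, we also have
$$\mathbb E\sum_j\binom{n'_j}2\le\eta\sum_j\mathbb En'_j=\mathcal O(\eta^2m).$$
The sum of $1-|R|$ over the chosen moves has mean at most $\eta|H|+\mathcal O(\eta m/g)$. Its variance is $\mathcal O(\eta gm)$, because $(1-|R|)^2\le1+g|R|$. Thus
$$\mathbb E(|P_1|-k)_+\le\eta|H|+\mathcal O\big(\eta m/g+\sqrt{\eta gm}+\eta^2m\big).$$
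Combining this with (5) and $\Lambda m=\mathcal O(\ell)$ gives the bound on $\mathbb E\,\Phi(P_1)$.

Finally, $|P_1\setminus L|$ is at most the number of chosen moves. This is a sum of independent indicators with mean $\mathcal O(\eta m)$, which gives the second-moment bound. $\square$

### C.4 THE INTEGRALITY GAP

*Proof of Theorem 1.3.* The claim is trivial if $\delta>1/2$, so assume $\ell\le2\,\mathrm{OPT}$. By Lemma 3.1(a), $\Phi(P)\ge\mathrm{OPT}=(1-\delta)\ell$ for every $P$.

Apply Lemma 3.3 with $\eta=\max\{\sqrt\delta,m^{-1/4}\}$ and $g=\lceil1/\eta\rceil$. Then $\sqrt{g/(\eta m)}=\mathcal O(\eta)$. Hence both $-V_0$ and $-V_1$ are at most $(\delta/\eta+\mathcal O(\eta))\ell=\mathcal O(\eta)\ell$. Lemma 3.2 completes the proof. $\square$

## D CERTIFICATES, LOCAL OPTIMA AND TESTING

### D.1 SEPARATED SOLUTIONS

*Proof of Lemma 4.1.* The triangle inequality gives
$$\sum_jw(N_j)\,d(j,O)^z\le2^{z-1}(\ell+\mathrm{OPT})\le2^z\ell .$$
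Hence at most $q'=q+2^zq/\varepsilon^z$ centers have $d(j,O)>\varepsilon D_j$. The $k$ open balls of radius $D_j/2$ around the centers $j$ are disjoint, and at most $q'$ of them miss $O$. Since $|O|=k$, at most $q'$ of them contain two or more points of $O$.

Let $J$ consist of the centers $j$ with $d(j,O)\le\varepsilon D_j$ whose ball contains exactly one point $o_j$ of $O$. Then $|L\setminus J|\le2q'\le2^{z+2}q/\varepsilon^z$.

For $j\in J$, a point of $I_j$ is within $(\frac15+\varepsilon)D_j<0.3D_j$ of $o_j$, and at least $0.3D_j$ from the rest of $O$. So $O$ serves it from $o_j$, and we send it to $f_j$.

Any other point $x$ served by $o_j$ has $d(x,o_j)\ge D_j/10$. Therefore
$$d(x,f_j)\le d(x,o_j)+2\varepsilon D_j\le(1+20\varepsilon)\,d(x,o_j).$$
All remaining points keep their centers. $\square$

### D.2 THE CERTIFICATE

*Proof of Theorem 1.1.* If CERTIFY returns $\mathrm{LP}$, the output is a valid lower bound. By (1), the elbow width $m$ exceeds $u$. Thus $m^{-1/4}\le\varepsilon$ and $\Psi_m\le\Psi_{\ge u}$, and Theorem 1.3 applies.

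Otherwise, the set $P$ of Lemma 4.1 is among those examined in step 4. By the choice of $f_j$, each term of the sum in that lemma is nonpositive. Hence $\mathrm{OPT}\le M\le(1+20\varepsilon)^z\,\mathrm{OPT}$, which gives $(1-\mathcal O(\varepsilon))\,\mathrm{OPT}\le\mathrm{LB}\le\mathrm{OPT}$. Every clustering then has $\ell-\mathrm{LB}\le(\delta+\mathcal O(\varepsilon))\ell$.

Step 4 takes time $n^{\mathcal O(u/\varepsilon^z)}$, and the other steps take polynomial time. $\square$

### D.3 LOCAL OPTIMA

*Proof of Theorem 1.2.* By Fact 2.2, $\ell\le\alpha\,\mathrm{OPT}$. Let $m$ be the elbow width.

**Case $m<u$.** By (1), Lemma 4.1 applies with $q=C_0u$. Take $f_j=j$. For $C$ large enough, $|P\setminus L|\le|L\setminus J|\le t$, so $\mathrm{Cost}(P)\ge\ell$.

Swapping $j\in J$ for $o_j$ does not improve $L$. The points of $N_j\setminus I_j$ satisfy $d(x,o_j)\le(1+5\varepsilon)d(x,j)$. Hence
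$$0\le\mathrm{Cost}(N_j,o_j)-\ell_j\le\mathrm{Cost}(I_j,o_j)-\mathrm{Cost}(I_j,j)+\mathcal O(\varepsilon)\ell_j .$$
Substituting into Lemma 4.1 gives $\ell\le\mathrm{OPT}+\mathcal O(\varepsilon)\ell$.

**Case $m\ge u$.** No single swap improves $L$, so $V_0\ge0$. By Lemma 3.1(a), $\Phi(P)\ge\ell$ whenever $|P\setminus L|\le t$. In particular, adding one center to $L$ saves at most $\Lambda$. The saving from several added centers is at most the sum of their individual savings. Thus $\mathrm{Cost}(P)\ge\ell-\Lambda|P\setminus L|$ for all $P$. The two bounds together give
$$\Phi(P)\ge\ell-\Lambda|P\setminus L|^2/t\qquad\text{for all }P.$$

Apply Lemma 3.3 with $g=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon^{-3}/m\le\varepsilon$. Since $t\ge\varepsilon^{-4}$,
$$\ell-\mathcal O(\eta\varepsilon)\ell\le\ell-\mathcal O\Big(\frac{\varepsilon^{-6}}{tm}\Big)\ell\le\mathbb E\,\Phi(P_1)\le\ell+\eta V_1+\mathcal O(\eta\varepsilon)\ell .$$
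So $V_1\ge-\mathcal O(\varepsilon)\ell$. Lemma 3.2 yields $\ell-\mathrm{OPT}\le\ell-\mathrm{LP}\le\mathcal O(\Psi_m+\varepsilon)\ell$. $\square$

### D.4 THE TESTER

*Proof of Theorem 1.6.* If $s\ge k$, exhaustive search suffices, so assume $s<k$. Any returned clustering is correct because $\mathrm{LB}\le\mathrm{OPT}$. Since $G\ge\mathrm{OPT}/2>0$, each local search makes $\mathrm{poly}(n/\gamma)$ swaps. This gives the running time.

Suppose some $(s,1-\gamma^z)$-skewed clustering, with costs $a_x$ and $\ell$, has $\delta\le\gamma^2$. It remains to show that the algorithm does not reject. By Lemma 2.4 and Theorem 1.1, $\mathrm{LB}\ge(1-\mathcal O(\gamma))\,\mathrm{OPT}$.

Let $A$ consist of the centers of the $s$ costliest clusters of this clustering, and let $O$ consist of its other centers. Let $B$ be the result of the local search for $A$. Write $G=G(B)=\sum_xG_x$ and $t=\lceil1/\gamma\rceil$.

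Map each $o\in O$ to a nearest center $\nu(o)\in B$. Partition $B$ into groups, each consisting of one center with $i\ge1$ preimages and $i-1$ centers with none. If $i\le t$, swap the group for the $i$ preimages, with weight $1$. Otherwise, swap each of the $i-1$ centers for each preimage, with weight $1/(i-1)$. These swaps have three properties:

- Their total weight is at most $k$, and each $o\in O$ enters with total weight $1$.
- Each center of $B$ leaves with total weight at most $1+\gamma$.
- The center $\nu(o)$ stays in every swap in which $o$ does not enter.

Consider a point that the skewed clustering assigns to $A$. Its term in $G$ never exceeds $a_x/2$, and it can rise only when its nearest center in $B$ leaves. Its total weighted change is at most $(1+\gamma)a_x/2-G_x$.

Now consider a point assigned to $o\in O$. Its term changes by at most $a_x-G_x$ when $o$ enters. In any other swap, the term can rise only if $G_x=\mathrm{Cost}(x,B)$ and the nearest center in $B$ leaves. Then $d(x,\nu(o))\le2d(x,o)+d(x,B)$, so by convexity the rise is at most $\gamma G_x+\mathcal O(\gamma^{1-z})a_x$.

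The points of the second kind have total cost at most $\gamma^z\ell$. Summing over all swaps and using the stopping rule gives
$$-\gamma G\le(1+\gamma)\frac\ell2-(1-2\gamma)G+\mathcal O(\gamma^{1-z})\gamma^z\ell .$$
Hence $2G\le(1+\mathcal O(\gamma))\,\mathrm{OPT}$. If $\ell'_B$ is the part of $\ell'$ paid at centers of $B$, then $2G=\ell'+\ell'_B$. Therefore
$$(\ell'-\mathrm{OPT})+\ell'_B=\mathcal O(\gamma)\,\mathrm{OPT}.$$
Both terms on the left are nonnegative. For $c_0$ small enough, the clustering passes both tests. $\square$

## E LOWER BOUNDS

### E.1 THE CONSTRUCTION

*Proof of Lemma 5.1.* We have $2\le A_j\le5^z$, so $2/(5m)\le\lambda_0\le1/m$. Thus $W_j\rho_j^z\le\pi_j/2$, and all weights are positive. Also $\beta_j=\Theta(\lambda_0\rho_j)$, which gives $\beta=\Theta(\Psi_m)$. Since $3A_j\ge(4+\rho_j)^z-(4-\rho_j)^z$, we have $\beta_j\le3\lambda_0$.

We next record the distances. A core point $x_{j,e}$ is at distance $\rho_j$ from $c_j$. A path from it to any other candidate uses an edge of length at least $\Gamma$, or passes from some $x_{j,e'}$ to a set. If $e'\ne e$, the path has length at least $2\rho_j+4-\rho_j$. Continuing beyond a set adds at least $3$. Hence the sets containing $e$ are at distance $4-\rho_j$, the other sets are at distance $4+\rho_j$, and all remaining candidates are at least that far.

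A far point $x'_{i,j}$ is at distance $\Gamma$ from $f_i$ and $2\Gamma$ from $c_j$, and it is farther from all other candidates. For $j\le m$, it is within $2\Gamma+6$ of every set.

It follows that cluster $j$ of $L$ costs exactly $\pi_j$. The definition of $\lambda_0$ says that one spare saves
$$(1-2^{-z})\sum_j\pi'_j/m=\lambda_0$$
on the far points. If the open sets cover a fraction $\varphi$ of $U$, then closing $c_j$, $j\le m$, raises the cost of its core by at least
$$W_j\big((1-\varphi)(4+\rho_j)^z+\varphi(4-\rho_j)^z-\rho_j^z\big)=\lambda_0-(\varphi-\tfrac23)\beta_j ,$$
with equality if some set is open.

(i) A solution that omits an anchored center costs more than $2$. Otherwise, let $P$ omit the centers indexed by $J\subseteq[m]$ and contain $i$ spares. Then $a+i\le|J|$, and
$$\mathrm{Cost}(P)-1\ge\sum_{j\in J}\big(\lambda_0-(\varphi-\tfrac23)\beta_j\big)-i\lambda_0\ge a\lambda_0-(\varphi-\tfrac23)_+\beta .$$

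(ii) Note that $h\le3m/4$. Close $c_1,\dots,c_m$, and open the cover together with $m-h$ spares. Assign each core point, fractionally if necessary, to sets that contain its element. Far points that have lost their center and have no open spare use the cover, at a total extra cost of at most $\beta/24$. The cost is at most
$$1+m\lambda_0-\beta/3-(m-h)\lambda_0+\beta/24\le1-\beta/24 .\qquad\square$$

### E.2 GAPS AND HARDNESS

We use the following form of the hardness of maximum coverage.

**Theorem E.1** (Feige, 1998). *For every constant $\theta\in(1-1/e,1)$, given a set system and an integer $h_0$, it is NP-hard to distinguish the case that $h_0$ sets cover the universe from the case that every $h_0$ sets cover at most a $\theta$ fraction of it.*

*Proof of Theorem 1.4.* Call a set system *$h_0$-poor* if every $h_0$ sets cover at most two thirds of its universe. By averaging, any $a$ of its sets then cover a fraction of at most
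$$\min\Big\{1,\ \frac23\max\Big\{1,\frac a{h_0}\Big\}\Big\}\le\frac23+\frac{2a}{9h_0}.$$
This bound is linear in $a$. So in a disjoint union of $h/h_0$ copies, any $a$ sets cover a fraction of at most $\frac23+\frac{2a}{9h}$.

Suppose $h$ is a multiple of $h_0$ with
$$\frac{2\beta}{9\lambda_0}\le h\le\frac\beta{4\lambda_0},\tag{7}$$
and apply the construction to $h/h_0$ disjoint copies of a base system. If the base system is $h_0$-poor, Lemma 5.1(i) shows that $L$ is optimal. If it has a cover or a fractional cover of size $h_0$, Lemma 5.1(ii) applies. The interval (7) has length $\Theta(m\Psi_m)$. For $C$ large enough, it contains a multiple of every $h_0\le20t$.

(a) Let the elements be the $20$-subsets of $[400]$, and let set $i$ consist of the elements containing $i$. Giving each set weight $1/20$ is a fractional cover of size $20$. Any $20$ sets miss a fraction
$$\binom{380}{20}\Big/\binom{400}{20}\ge(18/19)^{20}>1/3$$
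of the elements, so the system is $20$-poor. Thus $L$ is optimal and $\mathrm{LP}\le1-\beta/24$.

The centers $c_1,\dots,c_m$ are within distance $12$ of each other. Deleting $e<m$ of them therefore raises the cost by at most $\mathcal O(e/m)+1/8$, so the elbow width is $\Omega(m)$. It is at most $m+1$, because a solution with $k-m-1\ge1$ centers omits an anchored center.

(b) Use $h=\lfloor\beta/(4\lambda_0)\rfloor\ge3t/2$ disjoint singletons as the set system. Any $t$ of them cover at most two thirds of $U$, so $L$ is a $t$-swap local optimum by Lemma 5.1(i). Lemma 5.1(ii) gives $\delta\ge\beta/24$.

(c) Take an instance of Theorem E.1 with $\theta=2/3$, generate $(\pi,m)$ for $t=h_0$, and choose $h$ as in (7). The construction uses at most $m$ copies and takes polynomial time. If a cover of size $h_0$ exists, then $L$ has $\delta\ge\beta/24$. If the system is $h_0$-poor, then $\delta=0$. $\square$

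*Proof of Corollary 1.5.* Let $p\ge1$, and let $\varepsilon_0$ be a sufficiently small multiple of $\varepsilon$. By Lemma 2.4, there is $u\ge\varepsilon_0^{-4}$ with $\Psi_{\ge u}\le\varepsilon_0$ for all $k$. Run CERTIFY$(\varepsilon_0,u)$ and accept if $\mathrm{LB}\ge(1-\varepsilon)\ell$. By Theorem 1.1, this accepts when $\delta\le\varepsilon_0^2$ and rejects when $\delta>\varepsilon$. Theorem 1.2 gives the claim on local optima.

For $p<1$, round each $i^{-p}$ down to a power of two and normalize. The result is a rational Zipfian distribution, computable in time $\mathrm{poly}(k)$, with $\Psi_k=\Omega(1)$. Apply parts (b) and (c) of Theorem 1.4 with $m=k=\Theta(t)$. $\square$
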